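\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\newcommand{\D}{\mathcal D}
\newcommand{\Loss}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\LG}{L_{\mathrm G}}
\newcommand{\E}{\mathsf E}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Price of an Unknown Stability Index in Consensus Networks Driven by Stable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The aggregate fluctuation of a consensus network under $\alpha$-stable noise depends on the stability index $\alpha$, and so does the network that minimizes it. We study how much is lost when $\alpha$ is misjudged or unknown. Consider undirected networks of $n$ agents and a compact convex set of admissible couplings. For each fixed $\alpha\in(0,2)$, the $\mathcal H_2$-optimal design is within a factor $O(n^{\min\{1/2,\,1-\alpha/2\}})$ of the optimum, and this order is attained by weight allocation problems on trees. If $\alpha$ is only known to lie in a fixed interval $[a,b]$ with $1<a<b\le2$, then one admissible design is within a factor $O(\sqrt{\log n})$ of the optimum for all these indices at once. This order is also attained on trees. For fixed intervals with $0<a\le1$, we place the worst-case loss between the orders $\sqrt{\log n}$ and $(\log n)^{3/2}$.
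\end{abstract}

\begin{IEEEkeywords}
Consensus, $\alpha$-stable processes, cumulative scale, network design, simultaneous approximation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{network} is usually built before the disturbances that it will face have been observed. Its couplings are tuned to a model of the noise, and the value of the design depends on what happens when that model is wrong.

For consensus networks the customary model is Gaussian. The steady-state dispersion of the agents is then a squared $\mathcal H_2$-norm, proportional to the total effective resistance of the coupling graph \cite{bamieh}. Its minimization over link weights is a convex problem \cite{ghosh}, and there are well-developed methods for choosing links \cite{hassan,siami}.

\subsection{Shortcomings of Designing for One Index}
Somarakis and Motee \cite{sm} replaced Gaussian noise by $\alpha$-stable noise, $0<\alpha\le2$, and measured fluctuations by the cumulative scale $\Sigma_\alpha$ of the output. On graphs with at most ten nodes, they found numerically that the best link to add, the best link to remove and the best weights all change with $\alpha$. They concluded that synthesis has to account for the index.

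The index, however, describes rare events and may be poorly known. Moreover, a change of minimizer says nothing about the size of the resulting loss. We therefore ask: \emph{how much performance does a designer lose by not knowing $\alpha$?} We consider both a designer who assumes Gaussian noise and one who prepares for a whole interval of indices.

\subsection{Related Literature \& Contributions}
We know of no earlier worst-case bounds on either loss. The design theory of \cite{siami} covers measures that are monotone, convex and determined by the Laplacian eigenvalues. It does not cover $\Sigma_\alpha$, which depends on the eigenvectors when $\alpha<2$.

Our first result concerns the Gaussian design. On any compact convex set of couplings it loses at most a factor of order $n^{1-\alpha/2}$ for $1\le\alpha\le2$, and of order $\sqrt n$ for fixed $\alpha\le1$ (Theorem~\ref{thm:gauss}). Both orders occur when a weight budget is allocated to the links of a tree (Theorem~\ref{thm:gausslow}). Without convexity the exponents double (Example~\ref{ex:nonconvex}).

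Our second result is that almost all of this loss can be avoided without learning $\alpha$. Suppose that $\alpha\in[a,b]$ with $a>1$ fixed. Over compact convex sets of couplings, the worst-case loss of the best single design has the exact order
\[
1+\sqrt{(b-a)\log n}
\]
(Theorems~\ref{thm:hedge} and~\ref{thm:hedgelow}). For fixed $0<a\le1$ the lower bound persists, and our upper bound is larger by a factor $\log n$.

The closest precedent for the second result is in combinatorial optimization. Golovin, Gupta, Kumar and Tangwongsan \cite{golovin} showed that $O(k\sqrt{\log n})$ facilities can compete with the best $k$ facilities in every $\ell_p$-norm; see \cite{gupta} for recent work on small portfolios of solutions. We owe to \cite{golovin} the idea that about $\sqrt{\log n}$ exponents represent all of them. In facility location, merging solutions can only help. For networks this needs an argument, since stronger couplings can slow down mixing \cite{hk}. We supply one by the Dirichlet form method of \cite{dsc1,dsc2}. The first result rests on a different estimate, Proposition~\ref{prop:split}, which carries the $\mathcal H_2$ optimality condition over to every index.

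\section{Preliminaries}
Throughout, $n\ge3$ and logarithms are natural. The index satisfies $\alpha\in[a,2]$ for a given $a>0$. We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $a$, and $x\asymp y$ if $x\lesssim y\lesssim x$. For a single index one may take $a=\alpha$. We set
\[
p=\max\{1,\alpha\},\qquad \gamma=1-\frac p2,\qquad
\kappa(\alpha)=\frac1{\max\{\alpha-1,\,1/\log n\}}.
\]

\noindent\textit{Entrywise Norms.} For an $n\times n$ matrix $A$ and $q>0$, let
\[
\|A\|_q=\Big(\sum_{i,j}|A_{ij}|^q\Big)^{1/q},\qquad [A]_q=n^{1-2/q}\|A\|_q .
\]
The first quantity is non-increasing in $q$. The second is the $q$-th power mean of the numbers $n|A_{ij}|$, so it is non-decreasing. They agree at $q=2$. For $q\ge1$, Jensen's inequality shows that multiplication on either side by a doubly stochastic matrix does not increase them.

\medskip
\noindent\textit{Algebraic Graph Theory.} A Laplacian always refers to an undirected graph on $n$ nodes with non-negative link weights $w_e$. We call it connected if its second smallest eigenvalue $\lambda_2$ is positive. Its pseudoinverse is $L^\dagger$, and $L\succeq K$ means that $L-K$ is positive semidefinite. Put
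\[
M_n=I-\tfrac1n\one\one^T,\qquad P_t=e^{-tL},\qquad F_t=P_t-\tfrac1n\one\one^T=\big(f_{ij}(t)\big).
\]
The matrix $P_t$ is symmetric and doubly stochastic. The matrix $F_t$ is positive semidefinite with positive diagonal, $F_tF_s=F_{t+s}$, and $|f_{ij}(t)|\le e^{-\lambda_2t}\le1$.

For $q\ge1$, the norm $\|F_t\|_q$ is non-increasing in $t$, and multiplication by $F_t$ at most doubles $\|\cdot\|_q$. If $F^K_s$ is the corresponding matrix for another Laplacian $K$, then $e^{-sK}F_t=F_s^KP_t$. Therefore
\begin{equation}\label{eq:swap}
\|e^{-sK}F_t\|_q\le\|F_s^K\|_q,\qquad q\ge1 .
\end{equation}

\section{Problem Statement}
Consider the network
\[
dx_t=-Lx_t\,dt+dz_t,\qquad y_t=M_nx_t,
\]
where the components of $z$ are independent $\alpha$-stable L\'evy motions of equal scale. If $L$ is connected, each output converges in distribution to a stable variable. The sum of the $\alpha$-th powers of their scale parameters is, in the normalization of \cite{sm},
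\begin{equation}\label{eq:sigma}
\Sigma_\alpha(L)=\frac1\alpha\sum_{i,j}\int_0^\infty|f_{ij}(t)|^\alpha\,dt
=\frac{n^{2-\alpha}}\alpha\int_0^\infty[F_t]_\alpha^\alpha\,dt .
\end{equation}
We take \eqref{eq:sigma} as the definition. It gives $\Sigma_\alpha(cL)=\Sigma_\alpha(L)/c$ for $c>0$. For connected $L$ it is finite and $\Sigma_2(L)=\frac14\tr L^\dagger$. For disconnected $L$ it is infinite.

\begin{defn}
A \emph{design set} is a compact set $\D$ of Laplacians, at least one of which is connected. The \emph{loss} of a Laplacian $L$ at index $\alpha$ is
\[
\Loss_\alpha(L)=\frac{\Sigma_\alpha(L)}{\min_{K\in\D}\Sigma_\alpha(K)} .
\]
A \emph{Gaussian design} $\LG$ is a minimizer of $\Sigma_2$ over $\D$.
\end{defn}

The minima exist because $\Sigma_\alpha$ is lower semicontinuous, by Fatou's lemma. The loss does not depend on how the noise is normalized. The basic convex design set is the \emph{re-weighting set} of a connected graph, which consists of all non-negative weightings of its links with total weight one.

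Our objective is to find how large $\Loss_\alpha(\LG)$ and $\inf_{L\in\D}\sup_{\alpha\in[a,b]}\Loss_\alpha(L)$ can be.

\section{Estimates of Aggregate Deviations}
All Laplacians in this section are connected. The proofs of the three Claims below are given in the Appendix.

Since $[\,\cdot\,]_\alpha$ is not a norm for $\alpha<1$, we work with
\[
J_\alpha(L)=\int_0^\infty[F_t]_p^\alpha\,dt .
\]
This changes losses only by constant factors.

\begin{proposition}\label{prop:equiv}
We have $\Sigma_\alpha(L)\asymp n^{2-\alpha}J_\alpha(L)$ and $\tr L^\dagger\le4n^{2\gamma}J_\alpha(L)$.
\end{proposition}

\begin{proof}
Since $|f_{ij}|\le1$ and $[F_t]_1\le2$,
\[
\|F_t\|_2^2\le\|F_t\|_p^p=n^{2\gamma}[F_t]_p^p\le2n^{2\gamma}[F_t]_p^\alpha .
\]
The left side integrates to $\frac12\tr L^\dagger$, which proves the second assertion.

The first assertion follows from \eqref{eq:sigma} if $\alpha\ge1$. Let $\alpha<1$ and put
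\[
\rho(t)=\tfrac12[F_t]_1\in(0,1],\qquad U=\int_0^\infty[F_t]_\alpha^\alpha\,dt,\qquad V=\int_0^\infty\rho(t)^\alpha\,dt=2^{-\alpha}J_\alpha(L).
\]
As $U\le J_\alpha(L)$, it remains to prove $V\lesssim U$.

\begin{claim}\label{cl:reverse}
For $0<\alpha<1$ and $t,\tau,\theta>0$, we have $\rho(t)\le[F_t]_\alpha^\alpha$ and
\[
\theta^{1-\alpha}[F_{2t}]_\alpha^\alpha\ge\frac{\rho(2t)}2-\frac{\rho(t)^2}{4\theta}
-2\big(\rho(t)-\rho(t+\tau)\big)-2\big(\theta+\rho(t)\big)\rho(\tau).
\]
\end{claim}

Take $\theta=\Theta\rho(t)$ and $\tau=\varepsilon t$ with constants $\Theta,\varepsilon>0$, multiply by $\rho(t)^{\alpha-1}$, and integrate. For $c\ge1$, H\"older's inequality gives
\[
\frac Vc=\int_0^\infty\rho(ct)^\alpha dt\le\Big(\int_0^\infty\rho(ct)\rho(t)^{\alpha-1}dt\Big)^\alpha V^{1-\alpha},
\]
so the integral in parentheses is at least $c^{-1/\alpha}V$. We use this for $c=2$ and for $c=1+\varepsilon$, where $c^{-1/\alpha}\ge1-\varepsilon/\alpha$. The first part of the Claim gives $\int_0^\infty\rho(t)^\alpha\rho(\varepsilon t)\,dt\le U/\varepsilon$. Consequently,
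\[
\Big(\frac{\Theta^{1-\alpha}}2+\frac{2(\Theta+1)}\varepsilon\Big)U\ge
\Big(\frac{2^{-1/\alpha}}2-\frac1{4\Theta}-\frac{2\varepsilon}\alpha\Big)V .
\]
With $\Theta=2^{1+1/\alpha}$ and $\varepsilon=\alpha2^{-1/\alpha}/16$, the right side equals $2^{-1/\alpha}V/4$.
\end{proof}

The next result is our main tool. It allows any part of the impulse response to be estimated by its squared $\mathcal H_2$-norm, whatever the value of $\alpha$.

\begin{proposition}\label{prop:split}
If $F_t=A_t+D_t$ for continuous matrix functions $A_t$ and $D_t$, then
\[
J_\alpha(L)\lesssim\int_0^\infty[A_t]_p^\alpha\,dt+\int_0^\infty\|D_t\|_2^2\,dt .
\]
\end{proposition}

\begin{proof}
We use the following inequality.

\begin{claim}\label{cl:sandwich}
If $F$ is positive semidefinite with positive diagonal and $1\le p\le2$, then $[F^{1/2}DF^{1/2}]_p\le[F]_p\|D\|_2$ for every matrix $D$.
\end{claim}

Since $F_{2t}=F_{t/2}(A_t+D_t)F_{t/2}$ and $F_{t/2}=F_t^{1/2}$, we obtain
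\[
[F_{2t}]_p\le4[A_t]_p+[F_t]_p\|D_t\|_2 .
\]
We also have $[F_{2t}]_p\le[F_t]_p\le[A_t]_p+\|D_t\|_2$. Define $\delta$ by $(2\delta)^\alpha=\frac14$. Use the first bound when $\|D_t\|_2\le\delta$ and the second otherwise. As $(x+y)^\alpha\le(2x)^\alpha+(2y)^\alpha$, in both cases
\[
[F_{2t}]_p^\alpha\le8^\alpha[A_t]_p^\alpha+\frac14[F_t]_p^\alpha+\frac{\|D_t\|_2^2}{4\delta^2}.
\]
The left side integrates to $J_\alpha(L)/2$ and the middle term on the right to $J_\alpha(L)/4$. Both are finite, and the result follows by subtraction.
\end{proof}

Finally, we bound the harm that additional couplings can do.

\begin{proposition}\label{prop:compare}
If $L\succeq K$, then $\Sigma_\alpha(L)\lesssim\kappa(\alpha)\Sigma_\alpha(K)$.
\end{proposition}

\begin{proof}
Let $q=1+1/\kappa(\alpha)\in(1,2]$, $N(t)=\|F_t\|_q$ and $N_K(s)=\|F_s^K\|_q$.

\begin{claim}\label{cl:decay}
If $s,t>0$ and $N(t)\ge2N_K(s)$, then $N'(t)\le-\dfrac{q-1}{16s}N(t)$.
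\end{claim}

Since $N$ is non-increasing, either $N(2t)\le2N_K(s)$ or the Claim applies throughout $[t,2t]$. The choice $s=\alpha(q-1)t/32$ therefore gives
\[
N(2t)^\alpha\le4N_K\big(\alpha(q-1)t/32\big)^\alpha+e^{-2}N(t)^\alpha .
\]
Integration yields $\int_0^\infty N^\alpha\,dt\lesssim\kappa(\alpha)\int_0^\infty N_K^\alpha\,dt$. Now either $q=p$, or $p<q=1+1/\log n$. In the latter case
\[
\|A\|_q\le\|A\|_p\le n^{2-2/q}\|A\|_q\le e^2\|A\|_q .
\]
Hence $J_\alpha(L)\lesssim\kappa(\alpha)J_\alpha(K)$, and Proposition~\ref{prop:equiv} completes the proof.
\end{proof}

\section{The Loss of Gaussian Design}

\begin{theorem}\label{thm:gauss}
For every convex design set and every $\alpha\in[a,2]$, a Gaussian design satisfies
\[
\Loss_\alpha(\LG)\lesssim n^{\gamma}=n^{\min\{1/2,\,1-\alpha/2\}} .
\]
For an arbitrary design set, $\Loss_\alpha(\LG)\lesssim n^{2\gamma}$.
\end{theorem}

\begin{proof}
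Write $L=\LG$ and let $K$ minimize $\Sigma_\alpha$ over $\D$. Both are connected. Optimality of $L$ and Proposition~\ref{prop:equiv} give
\begin{equation}\label{eq:trace}
\tr L^\dagger\le\tr K^\dagger\le4n^{2\gamma}J_\alpha(K).
\end{equation}
Proposition~\ref{prop:split} with $A_t=0$ gives $J_\alpha(L)\lesssim\tr L^\dagger$, which proves the last assertion.

Now let $\D$ be convex. The derivative of $\tr\big((L+s(K-L))^\dagger\big)$ at $s=0$ is non-negative. This is the usual optimality condition (cf.\ \cite{ghosh}),
\begin{equation}\label{eq:kkt}
\tr\big(K(L^\dagger)^2\big)\le\tr L^\dagger .
\end{equation}
For $\varepsilon>0$, split $F_t$ into
\[
A_t=e^{-\varepsilon tK}F_t,\qquad D_t=(I-e^{-\varepsilon tK})F_t .
\]
By \eqref{eq:swap}, $\int_0^\infty[A_t]_p^\alpha\,dt\le J_\alpha(K)/\varepsilon$. Since $(1-e^{-x})^2\le x$ for $x\ge0$,
\[
\int_0^\infty\|D_t\|_2^2\,dt\le\varepsilon\int_0^\infty t\,\tr(KF_{2t})\,dt
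=\frac\varepsilon4\tr\big(K(L^\dagger)^2\big)\le\varepsilon n^{2\gamma}J_\alpha(K),
\]
where the last step uses \eqref{eq:trace} and \eqref{eq:kkt}. Proposition~\ref{prop:split} now gives
\[
J_\alpha(L)\lesssim(\varepsilon^{-1}+\varepsilon n^{2\gamma})J_\alpha(K).
\]
Take $\varepsilon=n^{-\gamma}$ and apply Proposition~\ref{prop:equiv}.
\end{proof}

\section{Design for an Unknown Index}
A much smaller loss is achieved by averaging the optimal designs for a few well-chosen indices.

\begin{theorem}\label{thm:hedge}
Let $0<a<b\le2$ and let $\D$ be a design set. There are $m\lesssim1+\sqrt{(b-a)\log n}$ designs $L_1,\dots,L_m\in\D$, each optimal for some index in $[a,b]$, such that every Laplacian $L$ with $L\succeq L_i$ for all $i$ satisfies
\begin{equation}\label{eq:dominate}
\sup_{\alpha\in[a,b]}\Loss_\alpha(L)\lesssim\kappa(a).
\end{equation}
If $\D$ is convex, then $\bar L=\frac1m\sum_iL_i$ belongs to $\D$ and
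\[
\sup_{\alpha\in[a,b]}\Loss_\alpha(\bar L)\lesssim\kappa(a)\Big(1+\sqrt{(b-a)\log n}\Big).
\]
Here $\kappa(a)\le\log n$ always, and $\kappa(a)\le1/(a-1)$ if $a>1$.
\end{theorem}

\begin{proof}
For connected $L$, put $\varphi_L(\alpha)=\log\big(\alpha\Sigma_\alpha(L)\big)$ on $(0,2]$. This function is convex by H\"older's inequality, and non-increasing because $|f_{ij}|\le1$. Moreover,
\[
e^{\varphi_L(a/2)}\le\frac{2n^2}{a\lambda_2},\qquad e^{\varphi_L(a)}\ge e^{\varphi_L(2)}\ge\frac1{2\lambda_2}.
\]
Its slopes on $[a,b]$ therefore lie in $[-\Lambda,0]$, where $\Lambda=\frac2a\log(4n^2/a)\lesssim\log n$.

It follows that $\varphi=\min_{L\in\D}\varphi_L$ is non-increasing and $\Lambda$-Lipschitz on $[a,b]$. Let $\psi$ be its greatest convex minorant on this interval. Then $\psi$ agrees with $\varphi$ at $a$ and $b$, and its slopes also lie in $[-\Lambda,0]$.

Put $r=\lceil\sqrt{(b-a)\Lambda}\,\rceil$. Cut $[a,b]$ into $r$ equal parts. Cut it also where the slope of $\psi$ crosses one of the levels $-j\Lambda/r$, $1\le j<r$. This produces at most $2r$ points, including $a$ and $b$. Each piece has length at most $(b-a)/r$, and within it the slope varies by at most $\Lambda/r$. On each piece the chord of $\psi$ thus exceeds $\psi$ by at most $(b-a)\Lambda/r^2\le1$.

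Every point of the graph of $\psi$ is a convex combination of at most two points of the graph of $\varphi$. Apply this at the cut points. We obtain indices $\beta_1,\dots,\beta_m\in[a,b]$ with $m\le4r$, and we let $L_i$ be optimal for $\beta_i$.

Suppose that $L\succeq L_i$ for all $i$. Since $\kappa$ is non-increasing, Proposition~\ref{prop:compare} gives $\varphi_L(\beta_i)\le\varphi(\beta_i)+c$ for all $i$, with $e^c\lesssim\kappa(a)$. Convexity of $\varphi_L$ gives $\varphi_L\le\psi+c$ at the cut points, and then
\[
\varphi_L\le\psi+c+1\le\varphi+c+1\quad\text{on }[a,b].
\]
This proves \eqref{eq:dominate}. The bound for $\bar L$ follows because $m\bar L\succeq L_i$ and $\Sigma_\alpha(\bar L)=m\Sigma_\alpha(m\bar L)$.
\end{proof}

The first part of the theorem needs no convexity, so it also applies to the expansion problem of \cite{sm}.

\begin{corollary}
Fix $a\in(1,2)$. Given a connected network, a finite list of weighted candidate links and $k\ge1$, there is one set of $O(k\sqrt{\log n})$ candidates with the following property. For every $\alpha\in[a,2]$, adding this set makes $\Sigma_\alpha$ at most a constant times the least value attainable with at most $k$ candidates. The constants depend only on $a$.
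\end{corollary}

\begin{proof}
Let $\D$ consist of the expansions by at most $k$ candidates. Add all candidates used by $L_1,\dots,L_m$ and apply \eqref{eq:dominate}.
\end{proof}

\section{Extremal Examples}
The lower bounds for convex design sets come from one family of trees.

\begin{defn}
A \emph{broom tree} on $n$ nodes has a root $o$ and $m$ brooms that meet only at $o$. Broom $k$ consists of a path of $\ell_k\ge1$ links starting at $o$, called its handle, and $v_k$ leaves attached to the far end of the handle. All remaining nodes are leaves attached to $o$. We require
\[
\ell_k\le v_k,\qquad \sum_kv_k\le\frac n4,\qquad v_k\ell_k^2\ge\frac n5 .
\]
\end{defn}

The importance of handle $k$ at index $\alpha$ is measured by
\[
h_k(\alpha)=v_k\ell_k^2\Big(\frac{v_k}n\Big)^{\mu(\alpha)},\qquad \mu(\alpha)=\min\{\alpha,2-\alpha\}=\alpha\Big(\frac2p-1\Big).
\]

For a link $e$, let $T_e$ be the set of nodes that it separates from $o$, and put $s_e=|T_e|$. Then $s_e=1$ on leaf links, and $s_e\le2v_k\le n/2$ on handle $k$. For positive weights, let $Q_t$ be the transition matrix of the random walk with generator $-L$ killed at $o$, with zero row and column at $o$. The standard formulas for the Green's function of a tree are
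\begin{equation}\label{eq:tree}
G:=\int_0^\infty Q_t\,dt=\sum_e\frac{\one_{T_e}\one_{T_e}^T}{w_e},\qquad
L^\dagger=M_nGM_n,\qquad \tr L^\dagger=\sum_e\frac{s_e(n-s_e)}{nw_e}.
\end{equation}
Our use of the killed walk follows the description of mixing on trees by the hitting time of a central node \cite{ps}.

\begin{proposition}\label{prop:broom}
Consider the re-weighting set of a broom tree.

\noindent 1. If $L$ gives total weight $x_k$ to handle $k$, then $J_\alpha(L)\gtrsim h_k(\alpha)/x_k$.

\noindent 2. If $x_1,\dots,x_m>0$ and $\sum_kx_k\le\frac12$, then some admissible $L$ satisfies
\[
J_\alpha(L)\lesssim n^p+\sum_k\frac{h_k(\alpha)}{x_k}.
\]
\end{proposition}

\begin{proof}
Write $\tau_k=v_k\ell_k^2/x_k$, so that $h_k(\alpha)/x_k=(v_k/n)^{\mu(\alpha)}\tau_k$.

1. We may assume that all weights are positive, since otherwise $J_\alpha(L)=\infty$. Let $\phi\in[0,1]^n$ vanish at $o$ and outside broom $k$. Let it rise to $1$ along the handle, with increments proportional to $1/w_e$, and equal $1$ on the leaves of the broom. By the Cauchy--Schwarz inequality,
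\[
\phi^TL\phi=\Big(\sum_{e\in\text{handle }k}\frac1{w_e}\Big)^{-1}\le\frac{x_k}{\ell_k^2}.
\]
The support of $\phi$ has at most $2v_k\le n/2$ nodes, so $\phi^TM_n\phi\ge\frac12\phi^T\phi\ge v_k/2$. Since $F_t\succeq M_n-tL$, for $t\le\tau_k/4$ we have
\[
\frac{v_k}4\le\phi^TF_t\phi\le(2v_k)^{2-2/p}\|F_t\|_p .
\]
Thus $[F_t]_p\ge\frac18(v_k/n)^{2/p-1}$ on $[0,\tau_k/4]$, and the assertion follows.

2. Give each link of handle $k$ the weight $x_k/\ell_k$. Divide the rest of the budget equally among the leaf links, whose common weight is then $w\ge1/(2n)$. We apply Proposition~\ref{prop:split} with $A_t=Q_t$. Entrywise $0\le Q_t\le P_t$, so expanding the square gives
\[
\|F_t-Q_t\|_2^2\le\|F_t\|_2^2-\|Q_t\|_2^2+\frac2n\|Q_t\|_1 .
\]
The first two terms on the right integrate to $\frac12(\tr L^\dagger-\tr G)\le0$. By \eqref{eq:tree},
\[
\int_0^\infty\|F_t-Q_t\|_2^2\,dt\le\frac2n\sum_e\frac{s_e^2}{w_e}\le4n+8\sum_k\frac{v_k}n\tau_k .
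\]
This is within the asserted bound because $\mu(\alpha)\le1\le p$. It remains to estimate $\int_0^\infty[Q_t]_p^\alpha\,dt$.

Suppose first that $\alpha\ge1$. Let $R_t$ be diagonal, with entry $e^{-wt}$ at the leaves and zero elsewhere. Then $0\le R_t\le Q_t$ entrywise, and $\int_0^\infty\|R_t\|_\alpha^\alpha\,dt\le2n^2$. The difference $Q_t-R_t$ is block diagonal, with one non-zero block $B_t^k$ for each broom. Apply \eqref{eq:tree} to this block, and use $(x-y)^2\le x^2-y^2$ for $x\ge y\ge0$. The contributions of the leaf links cancel, leaving
\[
\int_0^\infty\|B^k_t\|_1\,dt=\sum_{e\in\text{handle }k}\frac{s_e^2}{w_e}\le4v_k\tau_k,\qquad
\int_0^\infty\|B^k_t\|_2^2\,dt\le\sum_{e\in\text{handle }k}\frac{s_e}{2w_e}\le\tau_k .
\]
H\"older's inequality gives $\int_0^\infty\|B_t^k\|_\alpha^\alpha\,dt\le(4v_k)^{2-\alpha}\tau_k$. Summing and multiplying by $n^{\alpha-2}$ yields the required bound.

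Suppose now that $\alpha<1$. From a node $i$ of broom $k$, the mean time to reach $o$ is $(G\one)_i\le2\tau_k+2n\le7\tau_k$, since $\tau_k\ge2n/5$. By Markov's inequality and the Markov property, the walk survives to time $t$ with probability at most $2^{-\lfloor t/(14\tau_k)\rfloor}$. Hence
\[
[Q_t]_1\le e^{-t/(2n)}+\sum_k\frac{2v_k}n\,2^{-\lfloor t/(14\tau_k)\rfloor}.
\]
Subadditivity of $x\mapsto x^\alpha$ gives $\int_0^\infty[Q_t]_1^\alpha\,dt\lesssim n+\sum_k(v_k/n)^\alpha\tau_k$.
\end{proof}

One broom suffices to show that Theorem~\ref{thm:gauss} is sharp for convex design sets.

\begin{theorem}\label{thm:gausslow}
For every $\alpha\in[a,2]$ and $n\ge36$, there is a tree on $n$ nodes whose re-weighting set satisfies $\Loss_\alpha(\LG)\gtrsim n^\gamma$.
\end{theorem}

\begin{proof}
Take $m=1$, $v_1=\lfloor n/4\rfloor$ and $\ell_1=\lceil n^{(p-1)/2}\rceil$. This is a broom tree, because $\ell_1\le\sqrt n+1\le n/5\le v_1$. We have $h_1(\alpha)\asymp n^p$, so Proposition~\ref{prop:broom} with $x_1=\frac12$ gives a design with $J_\alpha\lesssim n^p$.

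By \eqref{eq:tree} and the Cauchy--Schwarz inequality, the Gaussian design is unique and has weights proportional to $\sqrt{s_e(n-s_e)}$, as in \cite{ghosh}. This quantity is at most $n/2$ on the handle. It equals $\sqrt{n-1}$ on the leaf links, of which there are at least $n/2$. The handle therefore receives total weight at most $\ell_1/\sqrt{n-1}\lesssim n^{-\gamma}$. By Proposition~\ref{prop:broom}, $J_\alpha(\LG)\gtrsim n^{p+\gamma}$. The result follows from Proposition~\ref{prop:equiv}.
\end{proof}

\begin{exmp}[Design via Re-weighting]
For $\alpha\le1$, the tree just constructed consists of two stars joined by one link. The Gaussian design spends a fraction of order $n^{-1/2}$ of the budget on that link. Under Cauchy noise it has $\Sigma_1\asymp n^{5/2}$. Spending half of the budget on the link, and dividing the rest equally, gives $\Sigma_1\asymp n^2$.
\end{exmp}

For an unknown index we use many brooms, each of which dominates at its own value of $\alpha$.

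\begin{theorem}\label{thm:hedgelow}
For all $0<a<b\le2$ and $n\ge3$, there is a tree on $n$ nodes such that every $L$ in its re-weighting set satisfies
\[
\sup_{\alpha\in[a,b]}\Loss_\alpha(L)\gtrsim1+\sqrt{(b-a)\log n}.
\]
\end{theorem}

\begin{proof}
Put $\Delta=(b-a)/2<1$ and $m=\lfloor\sqrt{\Delta(\log n)/32}\rfloor$. Admissible designs have loss at least one, so we may assume $m\ge1$ and prove a bound of order $m$.

Let $\bar\mu\le1$ be the maximum of $\mu$ on $[a,b]$. The range of $\mu$ on this interval contains $[\bar\mu-\Delta,\bar\mu]$. With $\sigma=m/\Delta\ge m$, we can therefore choose $\alpha_j\in[a,b]$ such that $\mu(\alpha_j)=\bar\mu-j/\sigma$ for $j=1,\dots,m$. Define
\[
v_k=\big\lfloor ne^{-4k\sigma}\big\rfloor,\qquad
\ell_k=\big\lceil\sqrt n\,e^{2k\sigma(1+\bar\mu)-k^2}\big\rceil,\qquad k=1,\dots,m .
\]
Since $e^{4m\sigma}\le n^{1/8}$ and $n\ge e^{32}$,
\[
\sqrt n\le\ell_k\le\lceil n^{5/8}\rceil\le\lfloor n^{7/8}\rfloor\le v_k .
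\]
Also $\sum_kv_k\le n\sum_{k\ge1}e^{-4k}<n/4$. These parameters thus define a broom tree. Rounding changes each of them by a factor of at most two, so
\[
h_k(\alpha_j)\asymp n^2e^{4kj-2k^2}=n^2e^{2j^2}e^{-2(k-j)^2}.
\]
For fixed $j$, the numbers $x_k=\frac14e^{-(k-j)^2}$ sum to less than $\frac12$. Proposition~\ref{prop:broom} gives a design with
\[
J_{\alpha_j}\lesssim n^2+n^2e^{2j^2}\sum_ke^{-(k-j)^2}\lesssim h_j(\alpha_j).
\]
On the other hand, any admissible $L$ gives total weight at most $1/m$ to some handle $j$. For that $j$, Proposition~\ref{prop:broom} gives $J_{\alpha_j}(L)\gtrsim m\,h_j(\alpha_j)$. By Proposition~\ref{prop:equiv}, $\Loss_{\alpha_j}(L)\gtrsim m$.
\end{proof}

\begin{exmp}[Design via Selection]\label{ex:nonconvex}
The bound $n^{2\gamma}$ for arbitrary design sets is also sharp. Let $\D=\{M_n,L\}$, where $M_n$ is the Laplacian of the complete graph with weights $1/n$, and $L$ is that of a path with equal weights and $\tr L^\dagger=n/2$. Since $\tr M_n^\dagger=n-1$, the Gaussian design is the path.

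For the complete graph, $F_t=e^{-t}M_n$ gives $J_\alpha(M_n)\lesssim n^{p-1}$. For the path, $1/\lambda_2\ge(6/\pi^2)\tr L^\dagger$, and the unit eigenvector of $\lambda_2$ has entries of modulus at most $\sqrt{2/n}$. Testing $F_t$ on this vector gives $e^{-\lambda_2t}\le2[F_t]_1$, so $J_\alpha(L)\gtrsim n$. Hence $\Loss_\alpha(\LG)\gtrsim n^{2-p}=n^{2\gamma}$.
\end{exmp}

\section{Discussion}
The sub-optimality of Gaussian design observed in \cite{sm} can grow polynomially with the size of the network, and we have found its exact worst-case order for every fixed index. On convex design sets, however, the designer need not know the index to come close to the optimum. For indices bounded below by a fixed $a>1$, the worst-case price has order $1+\sqrt{(b-a)\log n}$. In this range, a bounded loss can be guaranteed precisely when the index is known to within $O(1/\log n)$.

Two questions remain. First, for $a\le1$ our bounds for an unknown index differ by a factor $\log n$. This factor comes from Proposition~\ref{prop:compare}, in which $\kappa(1)$ cannot be replaced by a constant. Indeed, on a vertex-transitive network $\Sigma_1/n$ is comparable to the total variation mixing time, and raising the weights can multiply that time by an unbounded factor \cite[Theorem 2]{hk}. Second, Theorem~\ref{thm:hedge} assembles its design from optimal designs for individual indices. We have not addressed the cost of computing them.

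\section*{Appendix}

\begin{proof}[Proof of Claim~\ref{cl:reverse}]
Write $\E_i$ for the average over $i\in\{1,\dots,n\}$, and $x^\pm=\max\{\pm x,0\}$. The symmetric kernel $u_t(i,j)=nf_{ij}(t)$ satisfies
\[
u_t\ge-1,\qquad \E_iu_t(l,i)=0,\qquad u_{t+s}(i,j)=\E_l\,u_t(l,i)u_s(l,j).
\]
Put $\rho_l(t)=\E_iu_t^+(l,i)=\E_iu_t^-(l,i)\in[0,1]$. This is non-increasing in $t$, and $\rho(t)=\E_l\rho_l(t)$. Since $u_t^-\le1$, we have $u_t^-\le|u_t|^\alpha$, which proves the first assertion.

Let $c_i=1-\rho_i(\tau)\in[0,1]$. We begin by showing that
\begin{equation}\label{eq:overlap}
\E_i\,c_iu_t^+(l,i)\le\rho_l(t)-\rho_l(t+\tau)+\rho(\tau).
\end{equation}
Fix $l$ and write $g^\pm=u_t^\pm(l,\cdot)$. Since $u_{t+\tau}(l,\cdot)=P_\tau g^+-P_\tau g^-$,
\[
\rho_l(t)-\rho_l(t+\tau)=\E_j\min\{(P_\tau g^+)_j,(P_\tau g^-)_j\}.
\]
Both terms of the minimum satisfy
\[
(P_\tau g^\pm)_j=\rho_l(t)+\E_i\,u_\tau(i,j)g_i^\pm\ge\rho_l(t)-\E_i\,u_\tau^-(i,j)(g_i^++g_i^-).
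\]
The average of the right side over $j$ is $\E_ig_i^+-\E_i\rho_i(\tau)(g_i^++g_i^-)$. As $g^-\le1$, this proves \eqref{eq:overlap}.

Next define the non-negative kernels
\[
X_{ij}=\E_l\,u_t^-(l,i)u_t^-(l,j),\qquad Y_{ij}=\E_l\,u_t^+(l,i)u_t^-(l,j).
\]
Then $u_{2t}(i,j)\ge X_{ij}-Y_{ij}-Y_{ji}$. From $2\rho(2t)=\E_{i,j}|u_{2t}(i,j)|\le4\E_l\rho_l(t)^2$ we get
\[
\E_{i,j}X_{ij}=\E_l\rho_l(t)^2\ge\tfrac12\rho(2t).
\]
Because $u_t^-\le1$,
\[
\E_{i,j}X_{ij}^2=\E_{l,l'}\big(\E_i\,u_t^-(l,i)u_t^-(l',i)\big)^2\le\E_{l,l'}\,\rho_l(t)\rho_{l'}(t)=\rho(t)^2 .
\]
Multiplying \eqref{eq:overlap} by $\rho_l(t)\le1$ and averaging over $l$ gives
\[
\E_{i,j}\,c_iY_{ij}\le\rho(t)-\rho(t+\tau)+\rho(t)\rho(\tau).
\]
Finally, $\min\{x,\theta\}\ge x-x^2/(4\theta)$ and $1-c_ic_j\le\rho_i(\tau)+\rho_j(\tau)$. Therefore
\begin{align*}
\theta^{1-\alpha}|u_{2t}(i,j)|^\alpha&\ge\min\{u_{2t}^+(i,j),\theta\}\ge c_ic_j\big(\min\{X_{ij},\theta\}-Y_{ij}-Y_{ji}\big)\\
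&\ge X_{ij}-\frac{X_{ij}^2}{4\theta}-\theta\big(\rho_i(\tau)+\rho_j(\tau)\big)-c_iY_{ij}-c_jY_{ji}.
\end{align*}
Average over $i,j$ and insert the three preceding estimates.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:sandwich}]
We use a change of density based on Schur's test. By homogeneity assume $\|F\|_p=1$. The numbers $r_i=\sum_j|F_{ij}|^p$ are then positive and sum to one. Put $\xi_i=r_i^{1-1/p}$. The bound $2|x_ix_j|\le x_i^2\xi_j/\xi_i+x_j^2\xi_i/\xi_j$ and H\"older's inequality give
\[
x^TFx\le\sum_i\frac{x_i^2}{\xi_i}\sum_j|F_{ij}|\xi_j\le\sum_ir_i^{2/p-1}x_i^2 .
\]
Thus $F\preceq\Omega:=\operatorname{diag}(r_i^{2/p-1})$, and $B=\Omega^{-1/2}F^{1/2}$ has operator norm at most one. The matrix $\tilde D=BDB^T$ satisfies $\|\tilde D\|_2\le\|D\|_2$ and $F^{1/2}DF^{1/2}=\Omega^{1/2}\tilde D\Omega^{1/2}$. By H\"older's inequality again,
\[
\|F^{1/2}DF^{1/2}\|_p^p=\sum_{i,j}(r_ir_j)^{1-p/2}\big(\tilde D_{ij}^2\big)^{p/2}\le\|\tilde D\|_2^p\le\|D\|_2^p .
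\]
Take $p$-th roots and multiply by $n^{1-2/p}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:decay}]
Write $x^{\langle r\rangle}=\operatorname{sgn}(x)|x|^r$. Let $H$ have entries $\eta_{ij}=f_{ij}(t)^{\langle q/2\rangle}$, so that $\|H\|_2^2=N^q$ with $N=N(t)$. Put $\mathcal E=\tr(H^TKH)$.

The Cauchy--Schwarz inequality applied to $\int_y^x|u|^{q/2-1}du$ gives the Stroock--Varopoulos inequality (cf.\ \cite{dsc1}),
\[
(x-y)\big(x^{\langle q-1\rangle}-y^{\langle q-1\rangle}\big)\ge\frac{4(q-1)}{q^2}\big(x^{\langle q/2\rangle}-y^{\langle q/2\rangle}\big)^2,\qquad x,y\in\mathbb R .
\]
Apply it on each link of $L$ to each column of $F_t$. Since $\dot F_t=-LF_t$ and $L\succeq K$,
\begin{equation}\label{eq:sv}
-\frac d{dt}N^q\ge\frac{4(q-1)}q\tr(H^TLH)\ge\frac{4(q-1)}q\,\mathcal E .
\end{equation}

Let $W=e^{-sK}$. As $I-W\preceq sK$, we have $\sum_{i,j,l}W_{ij}(\eta_{il}-\eta_{jl})^2\le2s\mathcal E$. The mean value theorem gives
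\[
|f_{il}-f_{jl}|\le\frac2q\,|\eta_{il}-\eta_{jl}|\,(\eta_{il}^2+\eta_{jl}^2)^{1/q-1/2}.
\]
By the inequalities of Jensen and H\"older,
\[
\|F_t-WF_t\|_q^q\le\sum_{i,j,l}W_{ij}|f_{il}-f_{jl}|^q\le\Big(\frac2q\Big)^q(2s\mathcal E)^{q/2}(2N^q)^{1-q/2}.
\]
Hence $\|F_t-WF_t\|_q^2\le16q^{-2}s\mathcal EN^{2-q}$. If $N\ge2N_K(s)$, then \eqref{eq:swap} gives $\|F_t-WF_t\|_q\ge N/2$, and so $\mathcal E\ge q^2N^q/(64s)$. Substitution in \eqref{eq:sv} proves the Claim.
\end{proof}

\end{document}
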